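# Optimal Rates at a Fixed Mixing Density in Discrete Exponential Family Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the $L^p$ risk, $1\le p\le\infty$, for a mixing density of smoothness $\alpha$ on a known bounded interval, when the density is held fixed as the sample size $n$ grows. The mixed family is a discrete exponential family satisfying a growth condition and a doubling condition. The minimax rate is $m_n^{-\alpha}$, with $m_n=\log n$ for negative binomial and $m_n=\log n/\log\log n$ for Poisson mixtures. We determine how much of this rate persists at a fixed density. If $\alpha$ is an integer and $1<p<\infty$, a kernel estimator beats the minimax rate at every density in the class. Its normalized risks over the dyadic blocks of $m_n$ lie in $\ell^{\max(2,p)}$, and this sequence space is sharp. In all other cases, every estimator has risk at least of order $m_n^{-\alpha}$ at some fixed density, for all $n$ outside a set with summable reciprocals. For Poisson-type families, $p=2$, noninteger $\alpha$ and a class of large enough radius, we find the exact constant in this bound.

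*Key words and phrases:* Discrete exponential family, individual lower bound, kernel estimator, mixing density, rate of convergence, superefficiency.

## 1. Introduction

Suppose that $X_1,\ldots,X_n$ are independent counts with common probability function

$$f(x;g)=\int_0^{\theta^*}f(x|\theta)g(\theta)d\theta,\qquad f(x|\theta)=C(\theta)q(x)\theta^x,\quad x=0,1,\ldots, \tag{1}$$

where $q$ and $\theta^*<\infty$ are known and the density $g$ is unknown. We assume that, for some constants $B$, $D$ and $\beta\ge0$,

$$B^{-x-1}\le q(x)(x!)^\beta\le B^{x+1},\qquad \forall x\ge0, \tag{2}$$

$$C(\theta)\le D\,C((\theta+\theta^*)/2),\qquad \forall\,0\le\theta<\theta^*. \tag{3}$$

Put $m_n=\log n$ if $\beta=0$ and $m_n=\log n/(\beta\log\log n)$ if $\beta>0$.

Loh and Zhang (1996), building on Zhang (1995), constructed kernel estimators with weighted $L^p$ risk $O(m_n^{-\alpha})$ over classes of smoothness $\alpha$. They also proved a local minimax lower bound of order $(\log n)^{-\alpha}$. The unfavorable densities in that bound change with $n$, so it does not say how fast one given density can be estimated.

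This paper answers that question for their classes under unweighted loss. Call a set $S$ of positive integers *thin* if $\sum_{n\in S}1/n<\infty$. Such a set has density zero. Define

$$\liminf{}^*\,x_n=\sup\big\{c:\ \{n:x_n<c\}\text{ is thin}\big\},$$

let $j(n)=\lfloor\log_2m_n\rfloor$, and set

$$s=\begin{cases}\max(2,p),&\text{if $\alpha$ is an integer and }1<p<\infty,\\ \infty,&\text{otherwise.}\end{cases} \tag{4}$$

Sections 2 and 3 show that, under (2) and (3) and for a class with an interior point,

$$\inf_{(\tilde g_n)}\ \sup_g\ \liminf{}^*\ \frac{E_g\|\tilde g_n-g\|_p}{m_n^{-\alpha}\,\varepsilon_{j(n)}}>0\quad\text{if and only if}\quad(\varepsilon_j)\in\ell^s. \tag{5}$$

Here $(\varepsilon_j)$ is any positive sequence, and $g$ is chosen before $n\to\infty$. When $s<\infty$, the upper bound of Loh and Zhang is improved at every density. When $s=\infty$, a lower bound of the full order $m_n^{-\alpha}$ holds at a single density. Section 4 gives a lower bound of the same kind for the mixing distribution under $L^1$-loss. Section 5 evaluates the left side of (5) when $\varepsilon_j=1$, $\beta>0$, $p=2$, $\alpha$ is not an integer and the class has a smooth interior point. The proofs are in three appendices. We do not treat $\theta^*=\infty$.

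The minimax problem has received much attention. Hengartner (1997) showed that $m_n^{-\alpha}$ is the minimax $L^2$ rate for Poisson mixtures over Sobolev classes of integer order; see also Loh and Zhang (1997). Roueff and Rydén (2005) treated further families and classes, and proved asymptotic minimax efficiency of a projection estimator over certain classes in the Poisson case. Fathallah (2026) allowed growing exposures. Miao et al. (2024) and Han, Miao and Shen (2021) obtained minimax Wasserstein rates for the mixing distribution. These results concern the worst case at each $n$.

Rates at a fixed parameter have been studied in direct problems. Birgé (1986), Antos and Lugosi (1998) and Antos, Györfi and Kohler (2000) proved individual lower bounds, and the idea of perturbing one function at infinitely many scales comes from that literature. Brown, Low and Zhao (1997) showed that every point of a nonparametric class can be a point of superefficiency. Fraysse (2013) studied the generic rates of particular estimators. We know of no earlier characterization such as (5) for mixing densities.

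We extend $g$ by zero outside $(0,\theta^*)$, and derivatives are weak derivatives on the line. We write $\|\cdot\|_p$, $\|\cdot\|_{p,R}$ and $\|\cdot\|_{p,T}$ for the $L^p$ norms on $(0,\theta^*)$, on the line, and on the circle with normalized measure. Also $h^*(t)=\int e^{ity}h(y)dy$, $\Delta_\delta h=h(\cdot+\delta)-h$ and $\theta_0=\theta^*/2$. Write $\alpha=\alpha'+\alpha''$ with $\alpha'$ an integer and $0<\alpha''\le1$, and put $r=\alpha'+1$. The symbol $O(m^{-\infty})$ means $O(m^{-a})$ for every $a$. Only large $n$ are considered.

## 2. Kernel Estimators

For $\alpha>0$, $1\le p\le\infty$ and $w\in L^p(0,\theta^*)$, define

$$[h]_w=\sup_{\delta\ne0}|\delta|^{-\alpha''}\|w\,\Delta_\delta h^{(\alpha')}\|_p .$$

Following Loh and Zhang (1996), let $\mathcal G_\alpha(p,w,M)$ be the set of densities $g$ on $(0,\theta^*)$ with $[g]_w\le M$. For $w=1$ we write $[g]$ and $\mathcal G_\alpha(p,M)$, and call $g$ an *interior point* if $[g]<M$. For a sequence of estimators $\tilde g=(\tilde g_n)$, put $R_n(\tilde g,g)=E_g\|\tilde g_n-g\|_p$.

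Let $P(\theta,y)$ be a polynomial of degree at most $m$ in $y$, and let $N\ge1$ be an integer. Define $K_n$ by matching coefficients, and $\hat g_n$ by averaging:

$$\sum_xK_n(x,\theta)q(x)y^x=P(\theta,y)\sum_{x=0}^Nq(x)y^x,\qquad \hat g_n(\theta)=\frac1n\sum_{i=1}^nK_n(X_i,\theta). \tag{6}$$

This product with a partial sum of $1/C$ also appears in the proofs of Han, Miao and Shen (2021). Multiplying by $C(y)g(y)$ and integrating gives

$$E_g\hat g_n(\theta)=\int P(\theta,y)\{1-T_N(y)\}g(y)dy,\qquad T_N(y)=\sum_{x>N}f(x|y). \tag{7}$$

Let $k$ be real and even, with $k^*\in C^\infty$ equal to 1 on $[-1/2,1/2]$ and to 0 outside $[-1,1]$. Put $k_c(y)=ck(cy)$. For a constant $\beta_0>0$ take

$$m=N=\lfloor\beta_0m_n\rfloor,\qquad c=m/\theta^*,$$

and let $P(\theta,\cdot)$ be the partial sum of degree $m$ of the Chebyshev series of $k_c(\theta-\cdot)$ on $[0,\theta^*]$. The resulting estimator does not depend on $\alpha$, $p$, $w$ or $M$.

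**Theorem 1.** *Suppose (2) and (3) hold and $\beta_0$ is small enough, depending only on $q$, $\theta^*$ and $k$. Let $\alpha>0$, $1\le p\le\infty$ and $M<\infty$.*

(i) *For every $w\in L^p(0,\theta^*)$,*
$$\sup\{E_g\|w(\hat g_n-g)\|_p:\ g\in\mathcal G_\alpha(p,w,M)\}=O(m_n^{-\alpha}).$$

(ii) *Let $\bar R_j(g)=\max\{m_n^\alpha R_n(\hat g,g):j(n)=j\}$. The sequences $(\bar R_j(g))_j$, $g\in\mathcal G_\alpha(p,M)$, form a bounded subset of $\ell^s$, with $s$ as in (4).*

**Remark.** Only the left inequality in (2) is used here. Condition (3) is weaker than Conditions (14)–(16) of Loh and Zhang (1996) with their $\rho=\alpha+\gamma$. It is trivial if $C(\theta^*-)>0$. Otherwise their (14) and (16) force $\rho>1$. Their (15) then bounds $(\theta^*-\theta)|C'(\theta)|/C(\theta)$, which gives (3). Thus Part (i) contains their Corollary 1.

**Corollary 1.** *Under the conditions of Theorem 1, if $\alpha$ is an integer and $1<p<\infty$, then $R_n(\hat g,g)=o(m_n^{-\alpha})$ for every $g\in\mathcal G_\alpha(p,M)$.*

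**Example 1.** (Negative binomial) Let $C(\theta)=(1-\theta)^\nu$ and $\theta^*=1$, with any real $\nu>0$. Then (2) and (3) hold with $\beta=0$ and $D=2^\nu$.

**Example 2.** (Poisson type) Let $q(x)=(x!)^{-\beta}$ with $\beta>0$; the Poisson family has $\beta=1$. Whenever (2) holds with $\beta>0$, the function $1/C$ is entire, so (3) is automatic.

## 3. Optimal Rates at a Fixed Density

The next theorem shows that the space $\ell^s$ in Theorem 1 cannot be reduced. One random density works against all estimators.

**Theorem 2.** *Suppose (2) holds, $\alpha>0$ and $1\le p\le\infty$. Let $g_0$ be an interior point of $\mathcal G_\alpha(p,M)$, let $\eta_0>0$, and put $\mathcal U=\{g\in\mathcal G_\alpha(p,M):\|g-g_0\|_p\le\eta_0\}$.*

(i) *For every positive sequence $\varepsilon\in\ell^s$ there are $c>0$ and a random element $g$ of $\mathcal U$ such that, for every sequence of estimators,*
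$$\liminf{}^*\ m_n^\alpha R_n(\tilde g,g)/\varepsilon_{j(n)}\ge c\quad\text{almost surely.}$$

(ii) *If $\alpha$ is not an integer, $c$ and $g$ can be chosen so that also $\liminf_n(\log n)^\alpha R_n(\tilde g,g)\ge c$ almost surely.*

(iii) $\liminf_n\ m_n^\alpha\inf_{\tilde g_n}\sup_{g\in\mathcal U}R_n(\tilde g,g)>0$.

Part (iii) is a by-product of the proof. It confirms that the rate beaten in Corollary 1 is the minimax rate.

**Corollary 2.** *Suppose (2) and (3) hold and $\mathcal G_\alpha(p,M)$ has an interior point. Then (5) holds for every positive sequence $\varepsilon$, with the supremum over $\mathcal G_\alpha(p,M)$. If $\varepsilon\notin\ell^s$, the estimator of Theorem 1 makes the lower limit in (5) zero at every $g$ in the class.*

For instance, let $\alpha$ be an integer and $1<p<\infty$. Then $m_n^{-\alpha}(\log\log n)^{-t}$ is a lower rate in the sense of (5) exactly when $t>1/\max(2,p)$.

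**Remark.** For $\beta>0$ the thin set cannot be dispensed with. The class is bounded in the Besov space $B^\alpha_{p,\infty}$, so it is covered by $2^i$ balls of $L^p$-radius $O(i^{-\alpha})$ (Edmunds and Triebel (1996), Section 3.3). Ignore the data and list their centers as $\tilde g_n$, $2^i\le n<2^{i+1}$. Then $\liminf_n(\log n)^\alpha R_n(\tilde g,g)<\infty$ for every $g$ in the class. Hence, for Poisson mixtures and noninteger $\alpha$, both orders in Loh and Zhang (1996) are exact at a fixed density. The order is $(\log n)^{-\alpha}$ if every sample size counts, and $(\log\log n/\log n)^\alpha$ if a thin set is ignored.

The idea of the proof is to place random oscillations at all scales, in such a way that those of frequency well above $m_n$ barely affect the law of the sample. The way the scales share the smoothness bound $M$ determines $s$.

If $s<\infty$, replace $\varepsilon_j$ by the larger sequence $\sum_i\varepsilon_i2^{-|i-j|/2}$, which is still in $\ell^s$. If $s=\infty$, replace it by its supremum. Then rescale so that $\|\varepsilon\|_{\ell^s}=1$. For a large integer $L$ and $l\ge1$, put

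$$N_l=2^{Ll},\qquad e_l=\varepsilon_{Ll},\qquad u_{li}=2\pi i/N_l,\quad 0\le i<N_l .$$

Let $F_N(u)=\{\sin(Nu/2)/(N\sin(u/2))\}^2$. For a vector $z$ of length $N_l$ define

$$\Phi_l[z](u)=\cos(3N_lu)\sum_iz_iF_{N_l}(u-u_{li}),\qquad |z|_p=\Big(N_l^{-1}\sum_i|z_i|^p\Big)^{1/p},$$

with $|z|_\infty=\max_i|z_i|$. Let $\xi_l=(\xi_{li})_i$ consist of independent symmetric signs. Products of vectors are taken coordinatewise. Define $\phi_l$ in one of three ways.

(a) If $\alpha$ is not an integer, or $1<p\le2$, let $\phi_l=e_l\Phi_l[\xi_l]$.

(b) If $\alpha$ is an integer and $2<p\le\infty$, let $\phi_l=\Phi_l[v_l\xi_l]$. Here $v_{li}$ takes a common positive value when $u_{li}$ is in the middle third of $I_l=(1/(l+1),1/l)$, it is zero otherwise, and $|v_l|_p=e_l$.

(c) If $\alpha$ is an integer and $p=1$, let $\phi_l=W_l\Phi_l[\xi_l]$, where $W_l=\prod_{i<l}(1+\Phi_i[\xi_i]/2)$ is a randomized version of the classical Riesz product.

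Let $V_l$ be the periodic function with mean zero and $V_l^{(r)}=N_l^{r-\alpha}\phi_l$. The random density is

$$g=g_1+\lambda\,\mathcal A\sum_{l\ge1}V_l , \tag{8}$$

where $g_1$ is close to $g_0$ and $\lambda>0$ is small. The linear map $\mathcal A$, defined in Appendix II, localizes a periodic function and adds a small correction that hides its high frequencies from the data.

## 4. Estimating a Mixing Distribution

Now let the counts have probability function $f(x;G)=\int f(x|\theta)dG(\theta)$, where $G$ is any distribution function on $(0,\theta^*)$. The loss $\|\tilde G_n-G\|_1$ is the Wasserstein distance. When $\theta^*$ is smaller than the radius of convergence of $1/C$, Theorem 2.2 of Han, Miao and Shen (2021) shows that under (2) the maximum likelihood estimator has risk $O(1/m_n)$ uniformly in $G$. This rate cannot be improved even at a fixed $G$.

**Theorem 3.** *Suppose (2) holds. There are $c>0$ and a random continuous distribution function $G$ on $(0,\theta^*)$ such that, for every sequence of estimators,*
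$$\liminf{}^*\,m_nE_G\|\tilde G_n-G\|_1\ge c\quad\text{almost surely.}$$

## 5. The Case of $L^2$-Loss

Let $\beta>0$, and let $Q_0,Q_1,\ldots$ be the orthonormal Legendre polynomials on $[0,\theta^*]$. Denote by $\check g_n$ the estimator (6) with

$$P(\theta,y)=\sum_{i=0}^mQ_i(\theta)Q_i(y),\qquad m=\big\lfloor\{1-(\log\log n)^{-1/2}\}m_n\big\rfloor,\qquad N=\lceil m_n^{1/2}\rceil .$$

It is a variant of the projection estimators of Hengartner (1997) and Roueff and Rydén (2005), and it does not depend on $\alpha$ or $M$.

**Theorem 4.** *Suppose (2) holds with $\beta>0$. Let $p=2$ and let $\alpha>0$ not be an integer. Suppose $\mathcal G_\alpha(2,M)$ has an interior point that is infinitely differentiable on the line, as it does for all large $M$. Then*

$$\inf_{\tilde g}\ \sup_{g\in\mathcal G_\alpha(2,M)}\liminf{}^*\ m_n^\alpha R_n(\tilde g,g)=M\Big(\frac{\theta^*}2\Big)^\alpha\Big\{\frac{\Gamma(1+2\alpha'')\sin(\pi\alpha'')}{2\pi\alpha}\Big\}^{1/2}, \tag{9}$$

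*and the infimum is attained by $\check g$.*

The constant tends to zero as $\alpha$ approaches a positive integer, in agreement with Corollary 1. We have not determined the constant for $\beta=0$ or $p\ne2$.

## Appendix I. Proofs of the Upper Bounds

We use two elementary facts throughout. First, for $g\in\mathcal G_\alpha(p,M)$,

$$\|\Delta_\delta g^{(\alpha')}\|_{p,R}\le2M|\delta|^{\alpha''},\qquad \|g^{(i)}\|_{p,R}=O(M),\quad i\le\alpha'. \tag{10}$$

The first bound holds because the difference vanishes unless $\theta$ or $\theta+\delta$ lies in $(0,\theta^*)$. For the second, take $\delta=\theta^*$ and then integrate.

Next, let $\zeta$ be smooth with compact support. By the Leibniz rule,

$$\|\Delta_\delta(\zeta h)^{(\alpha')}-\zeta\Delta_\delta h^{(\alpha')}\|_{p,R}=O(|\delta|),\qquad|\delta|\le1, \tag{11}$$

where the constant depends on $h$ only through local $L^p$ norms of $h,\ldots,h^{(\alpha')}$.

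**Lemma 1.** *Let $J=[\theta_0-b,\theta_0+b]$, $\zeta\in C^\infty(J)$, $\sigma>0$ and $0<\eta<1$. Put $S=\{|\sin u|:\theta_0+b\cos u\in\operatorname{supp}\zeta\}$.*

(i) *If $S\subset[0,\sigma]$, the Chebyshev partial sum of degree $m$ of $\zeta(y)e^{ity}$ has error $O(m^{-\infty})$, uniformly over $y\in J$ and $|t|b\sigma\le(1-\eta)m$.*

(ii) *If $S\subset[\sigma,1]$, then $\int_J\zeta(y)e^{ity}Q(y)dy=O(|t|^{-\infty})\max_J|Q|$, uniformly over polynomials $Q$ of degree at most $(1-\eta)|t|b\sigma$.*

**Proof.** Substitute $y=\theta_0+b\cos u$ and consider, for integers $j$,

$$\int_{-\pi}^\pi Z(u)\exp\{i(tb\cos u+ju)\}du .$$

Take $Z=\zeta(y)$ in (i) and $Z=\zeta(y)|\sin u|$ in (ii). In both cases $Z$ is smooth and periodic. The phase has derivative $j-tb\sin u$, and its higher derivatives are $O(|t|)$.

In (i), for $|j|>m$, the first derivative has modulus at least $\eta|j|$ on the support of $Z$, and $t=O(|j|)$. Repeated integration by parts shows that the integral is $O(|j|^{-\infty})$. Summing over $|j|>m$ gives (i).

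In (ii), for $|j|\le\deg Q$, the first derivative has modulus at least $\eta b\sigma|t|$ on the support of $Z$, so the integral is $O(|t|^{-\infty})$. The Fourier coefficients of $Q(\theta_0+b\cos u)$ are bounded by $\max_J|Q|$, which gives (ii). ∎

**Lemma 2.** *Suppose the left inequality in (2) holds and $P=O(m^2)$ on $[0,\theta^*]^2$. With $d=m+N$, the estimator (6) satisfies*
$$E_g\|\hat g_n-E_g\hat g_n\|_\infty\le e^{O(d)}(d!)^{\beta/2}n^{-1/2}$$
*uniformly over all densities $g$.*

**Proof.** The polynomial in (6) has degree at most $d$ and is $O(m^2)$ on $[0,\theta_0]$. Its Chebyshev coefficients on that interval are therefore $O(m^2)$, and its ordinary coefficients are bounded by $e^{O(d)}$. Thus $|K_n(x,\theta)|\le e^{O(d)}/q(x)$, and $K_n(x,\theta)=0$ for $x>d$. The relative frequency of $x$ has variance at most $C(0)q(x)(\theta^*)^x/n$. Sum the resulting bounds over $x\le d$ and use (2). ∎

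**Proof of Theorem 1.** Fourier inversion and Lemma 1(i), with $\zeta=\sigma=1$ and $b=\theta_0$, give $P(\theta,y)=k_c(\theta-y)+O(m^{-\infty})$ uniformly. For small $\beta_0$ the bound in Lemma 2 is $O(n^{-1/5})$. Hence, by (7),

$$E_g\|w(\hat g_n-g)\|_p\le\|w(k_c*g-g)\|_p+\|w\{k_c*(gT_N)\}\|_p+O(m_n^{-\infty})\|w\|_p . \tag{12}$$

With $y'=(y+\theta^*)/2$, Condition (3) gives

$$T_N(y)\le(y/y')^NC(y)/C(y')\le D\exp\{-N(\theta^*-y)/(2\theta^*)\}. \tag{13}$$

*Part (i).* Let $\mathrm{Rem}(\theta,\delta)=g(\theta+\delta)-\sum_{i\le\alpha'}g^{(i)}(\theta)\delta^i/i!$. The integral form of the remainder gives $\|w\,\mathrm{Rem}(\cdot,\delta)\|_p\le M|\delta|^\alpha$. The kernel $k$ decreases rapidly and its moments of positive order vanish. So the first term on the right of (12) is $O(c^{-\alpha})$.

Let $t>0$. If $\theta+\delta>\theta^*-t$, then $g(\theta+\delta+it)=0$ for all integers $i\ge1$. An $r$th difference annihilates polynomials of degree $\alpha'$, so for such $\theta$

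$$g(\theta+\delta)=\sum_{i=0}^r(-1)^i\binom ri\mathrm{Rem}(\theta,\delta+it).$$

It follows that $\|w(\theta)g(\theta+\delta)I\{\theta+\delta>\theta^*-t\}\|_p\le2^rM(|\delta|+rt)^\alpha$. By (13),

$$T_N(y)\le D\sum_{i\ge1}e^{-(i-1)/(2\theta^*)}I\{y>\theta^*-i/N\}.$$

Therefore $\|w\,(gT_N)(\cdot+\delta)\|_p=O(1)(|\delta|+1/N)^\alpha$. Integrating against $|k_c(\delta)|$ shows that the second term in (12) is also $O(m_n^{-\alpha})$.

*Part (ii).* By Part (i) we may assume that $\alpha$ is an integer and $1<p<\infty$. Then (10) shows that $g$ is bounded in the Sobolev space $W_p^\alpha$ on the line. The embedding $W^\alpha_p\subset B^\alpha_{p,\max(2,p)}$ (Bergh and Löfström (1976), Theorem 6.4.4) says that the sequence $2^{j\alpha}\|k_{2^{j+1}}*g-k_{2^j}*g\|_{p,R}$ is bounded in $\ell^s$. By telescoping and Young's inequality for sequences, so is $2^{j\alpha}\|g-k_{2^j}*g\|_{p,R}$. For $c\ge2^{j+1}$ we have $k_c*k_{2^j}=k_{2^j}$, and hence

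$$\|g-k_c*g\|_{p,R}\le(1+\|k\|_{1,R})\|g-k_{2^j}*g\|_{p,R}.$$

Since $c$ is of exact order $2^{j(n)}$, this handles the first term in (12).

The second term is at most $\|k\|_{1,R}\|gT_N\|_p$. By (13) and Hardy's inequality,

$$\sum_j2^{j\alpha p}\max_{j(n)=j}\|gT_N\|_p^p=O(1)\int_0^{\theta^*}\frac{g^p(y)}{(\theta^*-y)^{\alpha p}}dy=O(1)\|g^{(\alpha)}\|_p^p .$$

Hardy's inequality applies because $p>1$ and $g^{(i)}(\theta^*)=0$ for $i<\alpha$. As $\ell^p\subset\ell^s$, the proof is complete. ∎

## Appendix II. Proofs of the Lower Bounds

Fix $0<\ell<b<\theta_0$ and $0<\kappa<(b^2-\ell^2)^{1/2}$. Put $J=[\theta_0-b,\theta_0+b]$ and $\omega=2\pi/\ell$. Choose a smooth $\chi\ge0$, supported in $[\theta_0-\ell,\theta_0+\ell]$, with $\sum_{i\in\mathbb Z}\chi^2(y+i\ell)=1$. For $2\pi$-periodic $V$, the norms $\|\chi V(\omega\,\cdot)\|_p$ and $\|V\|_{p,T}$ are equivalent, and

$$\|\chi V(\omega\,\cdot)\|_2^2=\ell\,\|V\|_{2,T}^2 . \tag{14}$$

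Let

$$\tau(d)=\sup_{y\in J}\sum_{x>d}f(x|y),\qquad\bar\tau(d)=\sum_{j:\,\kappa\omega j\ge d}\tau(\kappa\omega j).$$

Both decrease geometrically, since $\theta_0+b<\theta^*$. If $\beta>0$, (2) bounds both by $\exp\{-\beta d\log d+O(d)\}$. Hence, for a large constant $A_1$ and every $\eta>0$,

$$n\bar\tau(A_1\log n)=O(n^{-2}),\qquad n\bar\tau((1+\eta)m_n)=O(n^{-\eta/2})\ \text{ if }\beta>0. \tag{15}$$

We extend $f(x;\cdot)$ linearly to integrable functions. The next two lemmas are proved at the end of this appendix. The first uses perturbations orthogonal to the first few functions $f(x|\cdot)$, a device of Hengartner (1997) and Roueff and Rydén (2005).

**Lemma 3.** *There are functions $\rho_j\in C^r(\mathbb R)$, $j\ne0$, supported in $J$, with $\rho_{-j}=\bar\rho_j$ and $\|\rho_j\|_{C^r}=O(|j|^{-\infty})$, such that $h_j(y)=\chi(y)e^{ij\omega y}+\rho_j(y)$ satisfies*
$$\int h_j=0,\qquad\sum_x|f(x;h_j)|=O(1)\,\tau(\kappa\omega|j|).$$

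For a real continuous periodic $V$ with mean zero and Fourier coefficients $\hat V(j)$, define

$$\mathcal AV=\sum_j\hat V(j)h_j=\chi V(\omega\,\cdot)+\mathcal RV,\qquad\mathcal RV=\sum_j\hat V(j)\rho_j .$$

The first series converges in $L^2$. So $\mathcal AV$ is real, is supported in $J$ and has integral zero. If $\hat V(j)=0$ for $|j|<N$, then

$$\|\mathcal RV\|_{C^r}=O(N^{-\infty})\|V\|_{1,T},\qquad\sum_x|f(x;\mathcal AV)|=O(1)\,\bar\tau(\kappa\omega N)\|V\|_{1,T}. \tag{16}$$

**Lemma 4.** *On a probability space with measure $\Pi$, let $g$ and $g_n^\circ$ be random functions, with $g^\circ_n$ measurable for a $\sigma$-field $\mathcal F_n$. Suppose they are all densities on an event $\Omega_0$. Suppose that, for constants $a_n,\gamma_n>0$ and every nonrandom function $z$,*

$$n\sum_x|f(x;g-g_n^\circ)|\le\gamma_n\ \text{ on }\Omega_0,\qquad\Pi\{\|g-z\|_p\le a_n\mid\mathcal F_n\}\le\gamma_n .$$

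*Then, for any estimators, $Y_n=P_g\{\|\tilde g_n-g\|_p\le a_n\}$ satisfies $\int_{\Omega_0}Y_nd\Pi\le2\gamma_n$. If $\sum\gamma_n/n<\infty$, then $\liminf^*R_n(\tilde g,g)/a_n\ge1$ almost surely on $\Omega_0$. If $\sum\gamma_n<\infty$, this holds with the ordinary lower limit. The same statements hold with distribution functions in place of densities.*

**Proof of Theorem 2.** Take $L\ge\max(12,2/\alpha)$. It may be enlarged in Step 3.

*Step 1. Properties of $\phi_l$.* The function $F_N$ is a nonnegative trigonometric polynomial of degree $N-1$ and mean $1/N$. Its translates by the nodes $2\pi i/N$ sum to one, and each vanishes at the other nodes. Thus $\Phi_l[z]$ has frequencies in $2N_l<|j|<4N_l$ and takes the value $z_i$ at $u_{li}$. By Jensen's inequality, $\|\Phi_l[z]\|_{p,T}\le|z|_p$.

In Case (c), $0<W_l\le(3/2)^l$, and $W_l$ has degree less than $N_l$. So $\phi_l$ has mean zero. Since $W_{l+1}=W_l+\phi_l/2$, every $W_l$ has mean one. Its average over the nodes $u_{li}$ is then also one.

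Put $v_{li}=e_l$ in Case (a) and $v_{li}=W_l(u_{li})$ in Case (c). In all three cases, $\phi_l$ has frequencies in $N_l<|j|<5N_l$, the vector $v_l\ge0$ depends only on $\xi_1,\ldots,\xi_{l-1}$, and

$$\phi_l(u_{li})=v_{li}\xi_{li},\qquad\|\phi_l\|_{p,T}\le|v_l|_p=e_l,\qquad\|\phi_l\|_{\infty,T}=O(2^l). \tag{17}$$

Let $\nu_l=\sum_i(v_{li}/|v_l|_\infty)^p$. For $p=\infty$, let $\nu_l$ be the number of nonzero $v_{li}$. In Case (a), $\nu_l=N_l$. In Case (b), $\nu_l\ge N_l/\{6\pi l(l+1)\}-1$. In Case (c), $\nu_l\ge(2/3)^lN_l$. So always $\nu_l\ge N_l^{1/2}$.

If $\alpha$ is an integer, then uniformly in the signs and in $l'$,

$$\Big\|\sum_{l\le l'}\phi_l\Big\|_{p,T}=O(1). \tag{18}$$

In Case (a) this holds because $p\le2$, the $\phi_l$ are orthogonal and $\sum e_l^2\le1$. In Case (c) the sum equals $2(W_{l'+1}-1)$.

In Case (b), the restrictions of the $\phi_l$ to the disjoint intervals $I_l$ have a sum of norm at most $\|(e_l)\|_{\ell^p}\le1$. Outside $I_l$ we use $|v_l|_\infty=O(l)$ and $F_N(u)\le\pi^2/(Nu)^2$ for $|u|\le\pi$. These give $|\phi_l|=O(l^5/N_l)$ there, which is summable.

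*Step 2. Membership in $\mathcal U$.* Let $V$ have frequencies in $N_l<|j|<5N_l$. Then

$$\frac{2N_l}\pi\|V\|_{p,T}\le\|V'\|_{p,T}\le5N_l\|V\|_{p,T},\qquad|(V(u_{li}))_i|_p\le(1+10\pi)\|V\|_{p,T}. \tag{19}$$

The first two are the inequalities of Bohr–Favard and Bernstein (see DeVore and Lorentz (1993)). The last follows from Bernstein's inequality on bounding $|V(u_{li})|$ by the mean of $|V|$ plus the integral of $|V'|$ over the adjacent cell.

Put $\mu_l=N_l^{-\alpha}e_l$. By (17) and (19),

$$\|V_l^{(i)}\|_{p,T}\le(\pi/2)^rN_l^i\mu_l\quad(0\le i\le r),\qquad\|V_l\|_{\infty,T}=O(2^lN_l^{-\alpha}). \tag{20}$$

So $V=\sum V_l$ converges uniformly, and its first $\alpha'$ derivatives are bounded in $L^p$. If $\alpha''<1$, then

$$\|\Delta_\delta V^{(\alpha')}\|_{p,T}=O(1)\sum_lN_l^{-\alpha''}\min(1,N_l|\delta|)=O(|\delta|^{\alpha''}).$$

If $\alpha''=1$, the same final bound follows from (18), since $V_l^{(\alpha)}=\phi_l$. By (11) and (16), $[\mathcal AV]$ and $\|\mathcal AV\|_\infty$ are bounded uniformly in the signs. The same holds for all partial sums of $V$.

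Mix $g_0$ with a small proportion of a smooth density that is positive on $J$ and compactly supported in $(0,\theta^*)$. This gives a density $g_1$ with $[g_1]<M$, $\|g_1-g_0\|_p<\eta_0$ and $\inf_Jg_1>0$. For small $\lambda$, the function $g$ in (8) and all the functions

$$g_{[l]}=g_1+\lambda\mathcal A\sum_{i<l}V_i$$

belong to $\mathcal U$.

*Step 3. A small ball bound.* Condition on $\xi_1,\ldots,\xi_{l-1}$. Let $V_l$ and $\tilde V_l$ correspond to two sign vectors $\xi_l$ and $\tilde\xi_l$. By (17) and (19) there is $c_0>0$, independent of $l$ and $L$, such that

$$\|\chi\,(V_l-\tilde V_l)(\omega\,\cdot)\|_p\ge8c_0N_l^{-\alpha}|v_l(\xi_l-\tilde\xi_l)|_p . \tag{21}$$

The smoothing of $\varepsilon$ gives $\mu_{l+1}\le2^{-L\alpha/2}\mu_l$ and $1/\mu_l=O(N_l^{\alpha+1/2})$. By (20), we can fix $L$ so large that $\sum_{i>l}\|\chi V_i(\omega\,\cdot)\|_p\le c_0\mu_l/2$. By (16), for all large $l$,

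$$\|g-g_{[l]}-\lambda\chi V_l(\omega\,\cdot)\|_p\le\lambda c_0\mu_l . \tag{22}$$

Fix $z$. If $\|g-z\|_p\le\lambda c_0\mu_l$, then $\xi_l$ lies in the set $\Xi$ of sign vectors for which

$$\|g_{[l]}+\lambda\chi V_l(\omega\,\cdot)-z\|_p\le2\lambda c_0\mu_l .$$

If $\Xi$ is not empty, fix $\tilde\xi_l\in\Xi$. By (21), every $\xi_l\in\Xi$ has $|v_l(\xi_l-\tilde\xi_l)|_p\le e_l/2$.

For $p<\infty$ this implies

$$\sum_iv_{li}^pI\{\xi_{li}\ne\tilde\xi_{li}\}\le\frac14\sum_iv_{li}^p,$$

which has probability at most $e^{-\nu_l/8}$ by Hoeffding's inequality. For $p=\infty$ it forces agreement in $\nu_l$ coordinates, which has probability $2^{-\nu_l}$. Hence

$$\Pi\{\|g-z\|_p\le\lambda c_0\mu_l\mid\xi_1,\ldots,\xi_{l-1}\}\le e^{-\nu_l/8}. \tag{23}$$

*Step 4. Conclusion.* Let $l=l_n$ be the least index with $N_l\ge A_2m_n$, where $A_2\ge16$ is a large constant. Apply Lemma 4 with $g^\circ_n=g_{[l]}$, $\mathcal F_n=\sigma(\xi_1,\ldots,\xi_{l-1})$ and $a_n=\lambda c_0\mu_l$. By (15), (16) and (23) we may take

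$$\gamma_n=O(n^{-1/2})+\exp(-m_n^{1/2}/8),$$

so that $\sum\gamma_n/n<\infty$. Since $Ll_n-j(n)$ is bounded, $a_n$ is at least a positive multiple of $m_n^{-\alpha}\varepsilon_{j(n)}$. This proves (i).

For (ii) we are in Case (a), with $e_l=1$ and $\nu_l=N_l$. Take instead the least $l$ with $N_l\ge A_2\log n$. Then $\gamma_n=O(n^{-2})$ is summable, and $a_n$ is of exact order $(\log n)^{-\alpha}$.

For (iii), use for each $n$ the single level $l=l_n$, with $\phi_l=\Phi_l[\xi_l]$ and all other levels zero. Then (18) is trivial, and Steps 2 and 3 hold with $\mu_l=N_l^{-\alpha}$ and constants independent of $n$. By the first assertion of Lemma 4, the average risk is at least $(1-2\gamma_n)\lambda c_0N_l^{-\alpha}$. ∎

**Proof of Corollary 2.** If $\varepsilon\in\ell^s$, apply Theorem 2(i). If $\varepsilon\notin\ell^s$, Theorem 1(ii) gives $\liminf_j\bar R_j(g)/\varepsilon_j=0$ for each $g$. Since $m_{2n}/m_n\to1$, every block $\{n:j(n)=j\}$ with large $j$ contains a range $[n',2n']$. A union of infinitely many blocks is therefore not thin. ∎

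**Proof of Theorem 3.** Use Case (c) with $\alpha=p=1$, so that $V_l'=\phi_l$ and $\mu_l=1/N_l$. Let $g_1$ be a smooth density, positive on $J$ and compactly supported in $(0,\theta^*)$. Now put

$$g_{[l]}=g_1+\lambda\mathcal A\sum_{i<l}\phi_i .$$

The sum equals $2(W_l-1)$, so it is at least $-2$ and has $\|\cdot\|_{1,T}$ norm at most 4. By (16), all $g_{[l]}$ are densities when $\lambda$ is small.

Let $G_{[l]}$ be their distribution functions. Two integrations by parts, with (16) and (19), give

$$\|G_{[l+1]}-G_{[l]}-(\lambda/\omega)\chi V_l(\omega\,\cdot)\|_1=O(N_l^{-2}),\qquad\|G_{[l+1]}-G_{[l]}\|_\infty=O(2^l/N_l).$$

So $G_{[l]}$ converges uniformly to a continuous distribution function $G$. Moreover, (22) holds for large $l$ with $G$, $G_{[l]}$ and $\lambda/\omega$ in place of $g$, $g_{[l]}$ and $\lambda$. Hence so does (23).

The sums $\sum_{l\le i<l'}\phi_i=2(W_{l'}-W_l)$ have $\|\cdot\|_{1,T}$ norm at most 4. By (16) and Fatou's lemma,

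$$\sum_x|f(x;G)-f(x;G_{[l]})|=O(1)\bar\tau(\kappa\omega N_l).$$

Step 4 now applies. ∎

**Proof of Lemma 3.** Let $j>0$, $t=j\omega$, $d=\lfloor\kappa t\rfloor$ and $\psi(y)=\{b^2-(y-\theta_0)^2\}_+^{r+1}$. There is a unique polynomial $Q$ of degree at most $d$ with

$$\int\psi(y)Q(y)y^xdy=\int\chi(y)C(y)e^{ity}y^xdy,\qquad0\le x\le d .$$

Lemma 1(ii), with $\zeta=\chi C$ and $b\sigma=(b^2-\ell^2)^{1/2}$, gives

$$\int\psi|Q|^2=\int\chi Ce^{ity}\bar Q\,dy=O(j^{-\infty})\max_J|Q| .$$

Markov's inequality states that $\max_J|Q'|\le(d^2/b)\max_J|Q|$. So $|Q|\ge\max_J|Q|/2$ on a subinterval of $J$ of length $b/\{2(d+1)^2\}$. The integral of $\psi$ over that subinterval is at least a positive multiple of $(d+1)^{-2r-4}$. Hence $\max_J|Q|=O(j^{-\infty})$. By Markov's inequality again, $\|\psi Q/C\|_{C^r}=O(j^{-\infty})$.

The function $\tilde h=\chi e^{ity}-\psi Q/C$ has $f(x;\tilde h)=0$ for $x\le d$. Therefore

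$$\Big|\int\tilde h\Big|\le\sum_x|f(x;\tilde h)|\le\|\tilde h\|_1\tau(\kappa t).$$

Take $h_j=\tilde h-\psi\int\tilde h/\int\psi$ and $h_{-j}=\bar h_j$. Since $\tau$ decreases geometrically, all the assertions follow. ∎

**Proof of Lemma 4.** On $\Omega_0$, the laws of the sample under $g$ and $g^\circ_n$ are within $\gamma_n$ in total variation. So

$$Y_n\le\gamma_n+\sum_{\mathbf x}P_{g_n^\circ}(\mathbf x)\,I\{\|\tilde g_n(\mathbf x)-g\|_p\le a_n\},$$

where $\mathbf x$ runs over the countable sample space. Integrate the sum over the larger event that $g^\circ_n$ is a density, which lies in $\mathcal F_n$. Conditioning on $\mathcal F_n$ bounds that integral by $\gamma_n$. This proves the first assertion.

If $\sum\gamma_n/n<\infty$, then $\sum Y_n/n<\infty$ almost surely on $\Omega_0$, so $\{n:Y_n>\eta\}$ is thin for every $\eta>0$. If $\sum\gamma_n<\infty$, then $Y_n\to0$ almost surely on $\Omega_0$. Finally, $R_n(\tilde g,g)\ge(1-Y_n)a_n$. The argument for distribution functions is identical. ∎

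## Appendix III. Proof of the Exact Constant

Here $0<\alpha''<1$. Let $H(u)=4\sin^2(u/2)\,u^{-1-2\alpha''}$. A classical integral gives

$$\bar H=\int_0^\infty H(u)du=\frac{\pi}{\Gamma(1+2\alpha'')\sin(\pi\alpha'')},$$

so the right side of (9) is $\Lambda=M\theta_0^\alpha(2\alpha\bar H)^{-1/2}$. For real $h$ with $h,\ldots,h^{(\alpha')}\in L^2(\mathbb R)$, define

$$\langle h\rangle=\limsup_{\delta\downarrow0}\delta^{-\alpha''}\|\Delta_\delta h^{(\alpha')}\|_{2,R},\qquad B_h^2(c)=\frac1\pi\int_c^\infty|h^*(t)|^2dt .$$

**Lemma 5.** *If $\langle h\rangle<\infty$, then*
$$\limsup_{c\to\infty}c^\alpha B_h(c)\le2\langle h\rangle,\qquad\liminf_{c\to\infty}c^\alpha B_h(c)\le(2\alpha\bar H)^{-1/2}\langle h\rangle .$$

**Proof.** By Plancherel's identity,

$$\|\Delta_\delta h^{(\alpha')}\|_{2,R}^2=\frac1\pi\int_0^\infty4\sin^2(t\delta/2)\,t^{2\alpha'}|h^*(t)|^2dt . \tag{24}$$

For $t\ge c$, the average of $4\sin^2(t\delta/2)$ over $0<\delta<2/c$ is at least 1. This gives the first bound.

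Fix $M'>\langle h\rangle$ and $U>1$. Take $c_1$ so large that (24) is at most $M'^2\delta^{2\alpha''}$ for $\delta\le U/c_1$. Multiply (24) by $\delta^{-1-2\alpha''}$ and integrate over $1/(UT)\le\delta\le U/c_1$. Keeping only $c_1\le t\le T$, we obtain

$$\int_{1/U}^UH(u)du\cdot\frac1\pi\int_{c_1}^Tt^{2\alpha}|h^*(t)|^2dt\le M'^2\log(U^2T/c_1).$$

By Fubini's theorem and the first bound,

$$2\alpha\int_{c_1}^Tc^{2\alpha}B_h^2(c)\frac{dc}c\le\frac1\pi\int_{c_1}^Tt^{2\alpha}|h^*(t)|^2dt+O(1).$$

Divide by $\log T$ and let $T\to\infty$. Then let $U\to\infty$ and $M'\downarrow\langle h\rangle$. ∎

**Proof of Theorem 4.**

*Step 1. The upper bound.* Fix $g\in\mathcal G_\alpha(2,M)$. Let $D_m$ be its $L^2(0,\theta^*)$ distance from the polynomials of degree at most $m$, and put $\eta_n=(\log\log n)^{-1/2}$.

For $\check g_n$ we have $m+N\le(1-\eta_n/2)m_n$ when $n$ is large. The bound in Lemma 2 is therefore at most $\exp\{O(m_n)-\eta_n(\log n)/4\}=O(m_n^{-\infty})$. By (2), also $\sup_yT_N(y)=O(m_n^{-\infty})$. Hence (7) gives

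$$R_n(\check g,g)\le D_m+O(m_n^{-\infty}). \tag{25}$$

Fix $U>1$. Choose a smooth $0\le\zeta_1\le1$ on $[0,\theta^*]$ that equals 1 near both endpoints and whose set $S$ in Lemma 1, with $b=\theta_0$, lies in $[0,1/U]$. Choose a smooth $0\le\zeta\le1$, compactly supported in $(0,\theta^*)$, that equals 1 wherever $\zeta_1\ne1$. Split $g$ into an interior part and an edge part:

$$g_I=\zeta g,\qquad g_E=g-g_I=\zeta_1g_E .$$

By (11) and $\alpha''<1$, $\langle g_I\rangle\le M$. By (10), it follows that $\langle g_E\rangle\le3M$.

Let $c=(1-1/U)m/\theta_0$, and let $S_c$ denote truncation of the Fourier transform to $[-c,c]$. The function $S_cg_I+\zeta_1S_{Uc}g_E$ is within $B_{g_I}(c)+B_{g_E}(Uc)$ of $g$ in $L^2(0,\theta^*)$. Both Fourier transforms are bounded by 1. So Lemma 1(i), with $\sigma=1$ for the first term and $\sigma=1/U$ for the second, shows that this function is within $O(m^{-\infty})$ of a polynomial of degree at most $m$.

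Lemma 5 and the monotonicity of $B_{g_I}$ now yield

$$\liminf_m\,m^\alpha D_m\le\theta_0^\alpha(1-1/U)^{-\alpha}\{M(2\alpha\bar H)^{-1/2}+6MU^{-\alpha}\}.$$

Letting $U\to\infty$ gives $\liminf_m m^\alpha D_m\le\Lambda$.

Take degrees $m'\to\infty$ along which this lower limit is attained, and let $\eta>0$. For all $n$ with $(1+\eta)m'\le m_n\le(1+2\eta)m'$, the degree $m$ is eventually at least $m'$. So (25) gives

$$m_n^\alpha R_n(\check g,g)\le(1+2\eta)^\alpha\Lambda+o(1).$$

These $n$ include infinitely many ranges $[n',2n']$, so they do not form a thin set. Hence $\liminf^*m_n^\alpha R_n(\check g,g)\le\Lambda$.

*Step 2. A random density.* Use the notation of Appendix II. Mixing as in Step 2 of the proof of Theorem 2, we obtain a smooth density $g_1$ with $[g_1]<M$ and $\inf_Jg_1>0$. Fix $0<M_1<M$. With independent symmetric signs $\xi_j$, put

$$c_j^2=\frac{M_1^2}{\bar H}\,\omega(j\omega)^{-2\alpha-1},\qquad V(u)=(2/\ell)^{1/2}\sum_{j\ge j_0}c_j\xi_j\cos ju,\qquad g=g_1+\mathcal AV .$$

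By the Paley–Zygmund theorem (see Kahane (1985)), $\sum c_j^2(\log j)^2<\infty$ implies that the series converges uniformly almost surely. So for large $j_0$ there is an event $\Omega_0$ of positive probability on which $V$ and all its partial sums are uniformly small. On $\Omega_0$, both $g$ and its truncations are then densities.

By (14),

$$\|\chi\,\Delta_\delta\{V(\omega\,\cdot)\}^{(\alpha')}\|_2^2\le\frac{M_1^2}{\bar H}|\delta|^{2\alpha''}\cdot\omega|\delta|\sum_{j\ge1}H(j\omega|\delta|).$$

The Riemann sum tends to $\bar H$ as $\delta\to0$, because $H(u)\le\min(u^{1-2\alpha''},4u^{-1-2\alpha''})$. By (11), (16) and the smoothness of $g_1$,

$$\|\Delta_\delta g^{(\alpha')}\|_2\le\{M_1+o(1)\}|\delta|^{\alpha''}+O(|\delta|),$$

uniformly in $j_0$ and the signs. This is at most $M|\delta|^{\alpha''}$ for $|\delta|\le\delta_0$, with $\delta_0>0$ independent of $j_0$.

For $|\delta|>\delta_0$, use the bound $[g_1]|\delta|^{\alpha''}+2\|(\mathcal AV)^{(\alpha')}\|_2$. Its last term tends to zero as $j_0\to\infty$, uniformly in the signs. Thus, for large $j_0$, $g\in\mathcal G_\alpha(2,M)$ on $\Omega_0$.

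*Step 3. The lower bound.* Fix $0<\eta<1/2$ and put $N=\lceil(1+\eta)m_n/(\kappa\omega)\rceil$. Let $\mathcal F_n=\sigma(\xi_j:j<N)$, and let $g_n^\circ$ retain only the terms with $j<N$. By (15) and (16),

$$n\sum_x|f(x;g-g_n^\circ)|=O(n^{-\eta/2}).$$

The functions $\varphi_j(y)=(2/\ell)^{1/2}\chi(y)\cos(j\omega y)$ are orthonormal by (14). By (16), $g-g_n^\circ=Z+O(N^{-\infty})$, where

$$Z=\sum_{j\ge N}c_j\xi_j\varphi_j,\qquad\sigma_n^2=\|Z\|_2^2=\sum_{j\ge N}c_j^2\sim\frac{M_1^2(\omega N)^{-2\alpha}}{2\alpha\bar H}.$$

Condition on $\mathcal F_n$. Given $z\in L^2$, choose a unit vector $e$ whose span contains $z-g_n^\circ$. Then

$$\|Z-(z-g_n^\circ)\|_2^2\ge\sigma_n^2-\Big(\int Ze\Big)^2 .$$

By the inequalities of Bessel and Hoeffding,

$$\Pi\Big\{\Big|\int Ze\Big|>\eta\sigma_n\ \Big|\ \mathcal F_n\Big\}\le2\exp\{-\eta^2\sigma_n^2/(2c_N^2)\},\qquad\frac{\sigma_n^2}{c_N^2}\sim\frac N{2\alpha}.$$

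So Lemma 4 applies with $a_n=(1-2\eta)\sigma_n$ and $\sum\gamma_n/n<\infty$. For every sequence of estimators there is therefore a $g\in\mathcal G_\alpha(2,M)$ with

$$\liminf{}^*\,m_n^\alpha R_n(\tilde g,g)\ge(1-2\eta)(1+\eta)^{-\alpha}M_1\kappa^\alpha(2\alpha\bar H)^{-1/2}.$$

Let $\eta\downarrow0$ and $M_1\uparrow M$. Taking $b$ close to $\theta_0$ and $\ell$ small allows $\kappa\uparrow\theta_0$. The right side then tends to $\Lambda$, which proves (9). ∎
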